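# Which evolutionary dynamics are efficient with extensive-form games

Claude

*Autonomous unpublished manuscript*

## Abstract

The replicator dynamics over the exponentially many plans of an extensive-form game can be run on the sequence form, whose size is linear in the game tree. We determine which other dynamics can be compressed. For every monotone pairwise revision protocol and every game tree, we find the exact minimum number of state variables of a realization equivalent dynamical system. The answer depends on the protocol only through one number, its *degree*. Degree one gives the sequence form and occurs only for the replicator and for target dynamics. Polynomial imitation rules give a hierarchy of intermediate representations. For all the remaining protocols, including Fermi imitation, the Smith dynamics and the replicator with uniform mutation, not one variable of the reduced normal form can be saved. For imitation, these bounds hold even when any error below 1/2 is allowed. Finally, unless P = NP, the replicator is the only regular imitation dynamics that can be predicted in polynomial time, even in zero-sum games.

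## Introduction

Evolutionary game theory derives the dynamics of a population from a *revision protocol*, the rule by which individuals change strategy (Sandholm 2010). An individual may imitate another one, or may innovate by trying a strategy regardless of its popularity. The replicator dynamics comes from one particular protocol, imitation in proportion to the payoff difference. Since the true protocol is seldom known, one would like to study a game under many of them.

With extensive-form games this is difficult, because a population is a distribution over exponentially many plans. Gatti, Panozzo, and Restelli (2013) showed how to run the replicator dynamics on the sequence form (von Stengel 1996). They asked for the same result for imitation, best response, smoothed best response and Brown–von Neumann–Nash (BNN) dynamics. Later work treated more agents (Lanctot 2014), fictitious play (Heinrich, Lanctot, and Silver 2015), the logit dynamics (Gatti and Restelli 2016) and exponential weights (Farina et al. 2022, building on Takimoto and Warmuth 2003). One can also run a protocol separately at each information set, as Zhang and Stella (2026) do for BNN, but this changes the dynamics.

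The replicator is compressible because it preserves the *Wright manifold*, the set of states in which choices at different information sets are independent. Other monotone dynamics need not respect this structure (Cressman 2000; 2003). This does not exclude compressing them in some other way, and we know of no lower bound that does. Our main contributions are the following.

- We define a hierarchy of representations whose first level has the dimension of the sequence form and whose last level is the reduced normal form.
- We assign a degree $d$ to every monotone pairwise protocol and prove that level $d$ is a smallest exact representation, in every game tree. For imitation it is also a smallest approximate one.
- We prove that every regular imitation dynamics other than the replicator is NP-hard to predict over a polynomial horizon, whatever representation is used. This differs from hardness over unbounded horizons, which already affects the replicator in matrix games (e.g., Hirota 2026).
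- We observe that pure innovation, although usually incompressible, can be approximated by sampling.

Our lower bounds on dimension follow the reachability and observability scheme of nonlinear control (Krener 1974; Hermann and Krener 1977). Related Lie-algebraic methods have been used to rule out finite-dimensional filters (Hazewinkel, Marcus, and Sussmann 1983).

## Game theoretical preliminaries

**Plans and sequences.** We consider finite games with perfect recall and chance moves. Fix an agent. Let $Q$ be her set of sequences, including the empty one, let $P$ be her set of plans in the reduced normal form, and let $N=|P|$. Plan $p$ has a pure sequence-form strategy $\mathbf x_p\in\{0,1\}^Q$, and these vectors are the distinct vertices of the sequence-form polytope. A distribution $\pi$ over $P$ is realization equivalent to $\mathbf x=\sum_p\pi(p)\mathbf x_p$.

The rest of the game acts on the agent through a *payoff vector* $\mathbf w\in\mathbb R^Q$, which gives plan $p$ the payoff $u_p=\mathbf w^T\mathbf x_p$. With two agents and sequence-form utility matrices $U_1,U_2$, the payoff vectors are $U_1\mathbf x_2$ and $U_2^T\mathbf x_1$. We call $\mathbf w$ *admissible* if every $u_p$ lies in $I=(-1,1)$.

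**Example 1.** In the *$n$-cube*, the agent observes one of $n$ signals and answers with one of two actions. She has $2n+1$ sequences and $2^n$ plans.

**Revision protocols.** A *protocol* is a pair of bounded functions $\phi,\rho$ on $I^2$, not necessarily continuous.

- The imitation rate $\phi(u,v)=-\phi(v,u)$ is the net rate at which a plan with payoff $u$ gains individuals from a plan with payoff $v$. Either $\phi\equiv0$, or $\phi(u,v)>0$ whenever $u>v$.
- The innovation rate $\rho(u,v)\ge0$ is the rate at which an individual with payoff $u$ adopts a uniformly drawn plan with payoff $v$. It is non-increasing in $u$ and non-decreasing in $v$.

The resulting dynamics is

$$
\dot\pi(p)=\pi(p)\sum_{p'}\pi(p')\phi(u_p,u_{p'})+\frac1N\sum_{p'}\big[\pi(p')\rho(u_{p'},u_p)-\pi(p)\rho(u_p,u_{p'})\big].\tag{1}
$$

We exclude the trivial case in which $\phi\equiv0$ and $\rho$ is constant. An *imitation protocol* has $\rho\equiv0$. A *target protocol* has $\phi\equiv0$ and $\rho(u,v)=r(v)$. We write $K=\sup|\phi|$.

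**Example 2.** Imitation protocols include the replicator $\phi=c(u-v)$, the Fermi rule $\phi=\tanh(\beta(u-v)/2)$, imitate-if-better $\phi=\operatorname{sign}(u-v)$, and $\phi=f(u)-f(v)$ for a strictly increasing fitness $f$. Up to the unit of time, the Smith dynamics has $\phi\equiv0$ and $\rho=[v-u]_+$. The replicator with uniform mutation has $\phi=u-v$ and a constant $\rho>0$.

**Representations.** A *schedule* is a finite list $(\mathbf w_1,t_1),\dots,(\mathbf w_r,t_r)$ of admissible payoff vectors and non-negative durations. The population starts from the uniform distribution and follows (1) under each $\mathbf w_j$ in turn.

**Definition 3.** A *representation with $D$ variables and error $\varepsilon$* consists of a set $Z\subseteq\mathbb R^D$, a point $\mathbf z_0\in Z$, maps $\Phi_{\mathbf w,t}:Z\to Z$ that are jointly continuous in the state and in $t$, and an arbitrary map $\xi:Z\to\mathbb R^Q$. For every schedule, the sequence-form strategy $\mathbf x$ produced by (1) must satisfy

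$$
\big\|\xi\big(\Phi_{\mathbf w_r,t_r}\circ\cdots\circ\Phi_{\mathbf w_1,t_1}(\mathbf z_0)\big)-\mathbf x\big\|_\infty\le\varepsilon .
$$

The representation is *exact* if $\varepsilon=0$.

This covers every well-posed system $\dot{\mathbf z}=F(\mathbf z,\mathbf w)$, with variables of any meaning. Only $\mathbf x$ must be recovered, not $\pi$. Some continuity is necessary, since otherwise one real number could encode the whole schedule.

The continuous-time equations of Gatti, Panozzo, and Restelli (2013) are an exact representation of the replicator with $\mathbf z=\mathbf x$. Their equivalence proof needs the state to lie on the Wright manifold, as the uniform distribution does. The discrete-time replicator does not preserve that manifold, and we do not use their discrete-time statement.

## A hierarchy between sequence form and normal form

For $q\in Q$, let $\chi_q(p)=x_p(q)$. Let $\mathcal F_d\subseteq\mathbb R^P$ be the span of the products of at most $d$ functions $\chi_q$, and let $h_d=\dim\mathcal F_d$. The sequence-form polytope has dimension $h_1-1$. Since the $\chi_q$ separate plans, $\mathcal F_\infty=\mathbb R^P$ and $h_\infty=N$. Low-degree polynomials on plans were used for a different purpose by Zhang et al. (2024).

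The numbers $h_d$ can be read from the tree. Choose a default action at each information set. A *deviation* is a sequence whose last action is not the default. A deviation in a plan is *final* if no other deviation in that plan extends it.

**Proposition 4.** *The number of plans with at most $d$ final deviations is $h_d$.*

The proof is in the appendix. In the $n$-cube, $h_d=\sum_{j\le d}\binom nj$.

**Definition 5.** The *degree* of an imitation protocol is $\sup_v\deg\phi(\cdot,v)$, where a function that is not a polynomial has degree $\infty$. A target protocol has degree $1$. Every other protocol has degree $\infty$.

An imitation protocol of degree one has $\phi(u,v)=c(v)(u-v)$, and antisymmetry forces $c$ to be constant. It is therefore the replicator. We can now state the main result.

**Theorem 6.** *For every protocol of degree $d$ and every game tree:*

- *the minimum number of variables of an exact representation is $h_d-1$;*
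- *for an imitation protocol, the minimum is $h_d-1$ for every error $\varepsilon<1/2$.*

The threshold is sharp, since the constant output $1/2$ has error $1/2$. The theorem gives the following classification.

| Protocol | Variables in any tree | In the $n$-cube |
|---|---|---|
| Replicator, target protocols | dimension of the sequence form | $n$ |
| Polynomial imitation of degree $d$ | $h_d-1$ | $\Theta(n^d)$ |
| All others, including Fermi, imitate-if-better, Smith, replicator with uniform mutation | $N-1$ | $2^n-1$ |

*Proof of the upper bounds.* Equation (1) itself uses $N-1$ variables. Under imitation of degree $d$,

$$
\frac{d}{dt}\ln\pi(p)=\sum_{p'}\pi(p')\phi(u_p,u_{p'}),
$$

and the right side, as a function of $p$, belongs to $\mathcal F_d$. Thus $\ln\pi$ stays in $\mathcal F_d$. Its class modulo constants determines $\pi$ and has $h_d-1$ coordinates.

For a target protocol, multiplying (1) by $\mathbf x_p$ and summing gives a closed equation on the sequence-form polytope:

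$$
\dot{\mathbf x}=\frac1N\sum_p r(\mathbf w^T\mathbf x_p)(\mathbf x_p-\mathbf x).\tag{2}
$$

This uses $h_1-1$ variables. $\square$

Equation (2) remains closed when $r$ also depends on $\mathbf w$ and on the mean payoff $\mathbf w^T\mathbf x$. It therefore covers BNN, where $r=[v-\mathbf w^T\mathbf x]_+$, as well as logit and best response with uniform tie-breaking. The next two sections prove the lower bounds, and assume $N\ge2$.

## Lower bound for imitation dynamics

Let $\rho\equiv0$, and write $\operatorname{osc}g=\max g-\min g$ for $g\in\mathbb R^P$. We use the following observation twice. Under a constant payoff vector, the ratios between best plans do not change, and their total share $m$ satisfies $\dot m\ge cm(1-m)$ for some $c>0$. Every face of the polytope is the set of maximizers of some admissible payoff vector. Hence a fully mixed population can be driven toward any face while keeping its proportions on that face.

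The first lemma describes how $\ln\pi$ can move when almost everybody uses one plan.

**Lemma 7.** *Fix a plan $o$. For admissible $\mathbf w$, let $f_{\mathbf w}(p)=\phi(u_p,u_o)$. These functions and the constants span $\mathcal F_d$.*

*Proof.* They lie in $\mathcal F_d$ by the definition of degree. Let $\psi_q$ be whichever of $\chi_q$ and $1-\chi_q$ vanishes at $o$. The products $\psi_R=\prod_{q\in R}\psi_q$, with $R\subseteq Q$ and $|R|\le d$, span $\mathcal F_d$. We obtain them by induction on $r=|R|$, the case $r=0$ being the constants.

Let $1\le r\le d$. For some $v$, the function $f=\phi(\cdot,v)$ is not a polynomial of degree less than $r$. Write $\Delta_cf(u)=f(u+c)-f(u)$. By Lemma 18 in the appendix, there are numbers $(c_q)_{q\in R}$ such that $v$ plus any of their subset sums lies in $I$, and $(\prod_{q\in R}\Delta_{c_q})f(v)\ne0$.

The payoff function $u=v+\sum_{q\in R}c_q\psi_q$ lies in $\mathcal F_1$, so it comes from an admissible $\mathbf w$. It has $u_o=v$. Since each $\psi_q$ takes only the values $0$ and $1$,

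$$
f_{\mathbf w}=\sum_{R'\subseteq R}\Big(\prod_{q\in R'}\Delta_{c_q}\Big)f(v)\;\psi_{R'} .
$$

The coefficient of $\psi_R$ is nonzero, and the other terms are covered by induction. $\square$

The second lemma shows that any large difference in $\ln\pi$ can be made visible.

**Lemma 8.** *For every $\varepsilon<1/2$ there is $C$ with the following property. If $\pi,\pi'$ are fully mixed and $\operatorname{osc}(\ln\pi-\ln\pi')>C$, then some schedule, applied to both, produces sequence-form strategies at distance greater than $2\varepsilon$.*

*Proof.* The graph of a polytope is connected. Thus, for some edge $\{p,p'\}$, the numbers $\ell=\ln(\pi(p)/\pi(p'))$ and $\ell'=\ln(\pi'(p)/\pi'(p'))$ differ by more than $C/N$. Drive both populations toward this edge. They converge to its points with log-odds $\ell$ and $\ell'$.

On the edge, the log-odds move at the constant speed $\phi(u_p,u_{p'})$, whose sign we can choose. A second payoff vector therefore takes them to $\pm(\ell-\ell')/2$. In a coordinate where $\mathbf x_p$ and $\mathbf x_{p'}$ differ, the two strategies then differ by $\tanh(|\ell-\ell'|/4)$. This exceeds $2\varepsilon$ for large $C$. By continuity of the flow, a long enough first stage achieves the same strict inequality. $\square$

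*Proof of Theorem 6 for imitation.* Let $k=h_d-1$. By Lemma 7, choose $\mathbf w_1,\dots,\mathbf w_k$ such that the functions $f_j=f_{\mathbf w_j}$ are independent modulo constants. There is $\gamma>0$ with $\operatorname{osc}\sum_jc_jf_j\ge\gamma\|\mathbf c\|_\infty$ for all $\mathbf c$. Choose $L$ with $\gamma L>C+1$.

Let $\zeta=1-\pi(o)$. We always have $\dot\zeta\le K\zeta$, and under $\mathbf w_j$,

$$
\Big|\frac d{dt}\ln\pi(p)-f_j(p)\Big|\le2K\zeta .
$$

First drive the population toward $o$, until it reaches a state $\pi^0$ with $2KkL\,e^{KkL}\zeta\le1/4$. For $\boldsymbol\tau\in[0,L]^k$, continue with $(\mathbf w_1,\tau_1),\dots,(\mathbf w_k,\tau_k)$. The resulting state satisfies

$$
\Big\|\ln\pi^{\boldsymbol\tau}-\ln\pi^0-\sum_j\tau_jf_j\Big\|_\infty\le\frac14 .
$$

Suppose that a representation has $D<k$ variables. Its state is a continuous function of $\boldsymbol\tau$. The Borsuk–Ulam theorem says that a continuous map from the sphere $S^{k-1}$ to $\mathbb R^{k-1}$ identifies two antipodal points. Applied to the boundary of the cube, it gives opposite points $\boldsymbol\tau,\boldsymbol\tau'$ with the same state. They satisfy $\|\boldsymbol\tau-\boldsymbol\tau'\|_\infty=L$, so

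$$
\operatorname{osc}(\ln\pi^{\boldsymbol\tau}-\ln\pi^{\boldsymbol\tau'})\ge\gamma L-1>C .
$$

Append the schedule of Lemma 8. The representation returns the same output for two strategies at distance greater than $2\varepsilon$, a contradiction. $\square$

## Lower bound for dynamics with innovation

Let $\rho\not\equiv0$. We use invariance of domain: a continuous injection from a nonempty open subset of $\mathbb R^k$ into $\mathbb R^D$ requires $D\ge k$.

*Proof of Theorem 6 for target protocols.* Choose $a>b$ with $r(a)>r(b)$. Under the payoff $b+(a-b)\chi_q$, the initial velocity in (2) is $r(a)-r(b)$ times column $q$ of the covariance matrix of $\mathbf x_p$, for uniform $p$. This matrix has rank $h_1-1$. Apply in turn $h_1-1$ payoffs that correspond to independent columns. By the inverse function theorem, the final $\mathbf x$ is an injective function of the durations when these are small. The state of an exact representation determines $\mathbf x$, so it is also injective in the durations. Hence $D\ge h_1-1$. $\square$

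For the remaining protocols we show that distinct states can be told apart, and that the reachable states have full dimension. Choose $a>b$ such that $\rho(b,a)>0$ and at least one of the non-negative numbers

$$
\phi(a,b),\qquad\rho(b,a)-\rho(a,a),\qquad\rho(b,b)-\rho(a,b)
$$

is positive. If $\rho$ depends on its first argument, take $\{a,b\}=\{u,v\}$ with $\rho(u,v)\ne\rho(v,v)$. Otherwise $\phi\not\equiv0$, and we take any $a$ with $\rho(a,a)>0$ and any $b<a$.

Call a nonempty proper subset $S\subset P$ *basic* if $1_S=\chi_q$ or $1_S=1-\chi_q$ for some $q$. Its *basic payoff* $u$ equals $a$ on $S$ and $b$ elsewhere. Put $\theta=|S|/N$ and $y(S)=\sum_{p\in S}y(p)$, and define a linear map on $\mathbb R^P$ by

$$
\begin{aligned}
(A_Sy)(p)={}&\big[\phi(a,b)1_S(p)-\theta\rho(u_p,a)-(1-\theta)\rho(u_p,b)\big]y(p)\\
&+\frac1N\big[y(S)\rho(a,u_p)+y(S^c)\rho(b,u_p)\big].
\end{aligned}
$$

Its off-diagonal entries are non-negative, so $\dot y=A_Sy$ preserves positivity. Under the basic payoff, the imitation term of (1) is $\phi(a,b)\pi(p)(1_S(p)-\pi(S))$. It follows that $\pi=y/y(P)$ solves (1), with

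$$
\frac d{dt}\ln y(P)=\phi(a,b)\,\pi(S).\tag{3}
$$

Let $E_S=\operatorname{span}(1_S,1_{S^c})$. These planes together span $\mathcal F_1$. We can write

$$
A_S=c_S\,\mathrm{Id}+\kappa_SD_S+B_S,\tag{4}
$$

where $c_S$ is a scalar, $D_S$ is multiplication by $1_S$, the map $B_S$ has range in $E_S$ and vanishes on $E_S^\perp$, and

$$
\kappa_S=\phi(a,b)+\theta[\rho(b,a)-\rho(a,a)]+(1-\theta)[\rho(b,b)-\rho(a,b)]>0 .
$$

Moreover $A_S\mathbf 1\in E_S$, and its value on $S$ exceeds its value on $S^c$ by

$$
\phi(a,b)+\rho(b,a)-\rho(a,b)\ge\kappa_S>0.\tag{5}
$$

**Lemma 9.** *A subspace $V\subseteq\mathbb R^P$ equals $\mathbb R^P$ in each of the following cases:*

- *$V$ contains $\mathbf 1$ and is invariant under every $A_S$;*
- *$V$ contains $\mathcal F_1$ and is invariant under every $A_S^T$.*

*Proof.* In the first case, (5) shows that $V$ contains every $E_S$. So $V\supseteq\mathcal F_1$ in both cases. The ranges of $B_S$ and $B_S^T$ lie in $\mathcal F_1$, so (4) shows that $V$ is invariant under every $D_S$. It therefore contains all products of the $\chi_q$. $\square$

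**Lemma 10.** *If two states $\pi,\pi'$ produce the same sequence-form strategy after every schedule of basic payoffs, then $\pi=\pi'$.*

*Proof.* Let $y,y'$ solve the linear equations along a schedule, starting from $\pi,\pi'$. The sequence-form strategy determines $\pi(S)$, so (3) gives $y(P)=y'(P)$ at all times. Hence $y-y'$ is orthogonal to $\mathcal F_1$.

Let $W$ be the span of these differences over all schedules. It is invariant under $e^{tA_S}$ for $t\ge0$, and hence under $A_S$. Lemma 9 applied to $W^\perp$ gives $W=0$. $\square$

Let $\mathfrak g$ be the Lie algebra of matrices generated by $\mathrm{Id}$ and all the $A_S$, and let $G$ be the corresponding connected Lie group.

**Lemma 11.** $\mathfrak g\mathbf 1=\mathbb R^P$.

*Proof.* We first show that, for each basic $S$, the algebra $\mathfrak g$ contains a matrix of rank one with range in $E_S$. The maps $A_S$ and $A_{S^c}$ preserve $E_S$ and $E_S^\perp$, and by (4) they commute on $E_S^\perp$.

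They do not commute on $E_S$. Indeed, $A_S$ is not scalar on this plane, by (5), so commuting would give $A_{S^c}=\lambda A_S+\mu\,\mathrm{Id}$ there. Apply both sides to $1_{S^c}$ and evaluate on $S$. This gives $\rho(a,b)=\lambda\rho(b,a)$, so $\lambda\ge0$. Applying both sides to $\mathbf 1$, and using (5) for $S$ and for $S^c$, gives $\lambda<0$.

The two restrictions to $E_S$ thus generate a non-abelian subalgebra of $\mathfrak{gl}_2(\mathbb R)$. Its derived algebra contains a nonzero nilpotent matrix. This follows from Lie's theorem if the subalgebra is solvable, and otherwise the derived algebra is $\mathfrak{sl}_2(\mathbb R)$. All brackets vanish on $E_S^\perp$, so we obtain

$$
\alpha_S\beta_S^T\in\mathfrak g,\qquad 0\ne\alpha_S\in E_S,\quad\beta_S\ne0 .
$$

Conjugation by $g\in G$ preserves $\mathfrak g$. Therefore

$$
(\beta_S^Tg^{-1}\mathbf 1)\;g\alpha_S\in\mathfrak g\mathbf 1 .
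$$

By Lemma 9, the orbit $G\mathbf 1$ spans $\mathbb R^P$. The analytic function $g\mapsto\beta_S^Tg^{-1}\mathbf 1$ is thus not identically zero, so it is nonzero on a dense subset of $G$. By continuity, $g\alpha_S\in\mathfrak g\mathbf 1$ for every $g$.

Let $W$ be the span of all the vectors $g\alpha_S$, over all $g$ and $S$. It is invariant under every $A_S$, and $W+\mathbb R\mathbf 1\subseteq\mathfrak g\mathbf 1$. If some $\alpha_S$ is constant, Lemma 9 applies to $W$. Otherwise $W+\mathbb R\mathbf 1$ contains every $E_S$. It is then invariant, because $A_S\mathbf 1\in E_S$, and Lemma 9 applies to it. $\square$

The next step is the argument of Krener (1974), which we include for completeness.

**Lemma 12.** *There is a schedule of basic payoffs in which $N-1$ of the durations can be varied over an open set so that the final state $\pi$ depends injectively on them.*

*Proof.* Consider all maps $\mathbf t\mapsto e^{t_rA_r}\cdots e^{t_1A_1}\mathbf 1$, where each $A_j$ is $\mathrm{Id}$ or some $A_S$, and all $t_j>0$. Choose a map and a point at which the rank $k$ of the differential is largest. The rank is constant nearby, so the local image is a $k$-dimensional manifold.

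For each generator $A$, the field $y\mapsto Ay$ is tangent to this manifold, since otherwise appending $e^{tA}$ for small $t>0$ would increase the rank. Brackets of tangent fields are tangent. The tangent space at $y=g\mathbf 1$ thus contains $\mathfrak gy=g\,\mathfrak g\mathbf 1=\mathbb R^P$, and $k=N$.

After normalizing $y$ to $\pi$, the rank is $N-1$ and the factors $e^{t\,\mathrm{Id}}$ have no effect. Keep $N-1$ suitable durations free, fix the others, and apply the inverse function theorem. $\square$

*End of the proof of Theorem 6.* By Lemma 10, schedules that lead to different distributions lead to different states of any exact representation. On the open set of Lemma 12, that state is therefore a continuous injective function of $N-1$ durations. Hence $D\ge N-1$. $\square$

## Predicting the evolution of a strategy profile

Theorem 6 leaves two ways to be efficient. An algorithm could exploit the fact that the opponent follows the same dynamics, and polynomial imitation could be tractable because it needs few variables. We now rule out both for regular imitation.

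Fix a protocol. An instance of *prediction* consists of a two-agent game with rational data and payoffs in $I$, fully mixed rational behavioral strategies defining the initial populations, a sequence $q$, and a time $t$ in unary. Both populations follow (1), and the task is to compute $x_1(q,t)$ within $1/3$. The tractable case follows from known techniques.

**Proposition 13.** *For the replicator $\phi=u-v$, prediction can be solved in polynomial time.*

*Proof.* We have $\pi_i(p,t)\propto\pi_i(p,0)\exp(\mathbf W_i^T\mathbf x_p)$, where $\dot{\mathbf W}_1=U_1\mathbf x_2$ and $\dot{\mathbf W}_2=U_2^T\mathbf x_1$. The strategy $\mathbf x_i$ is obtained from the numbers $e^{W_i(q)}$ by a recursion on the tree (Farina et al. 2022).

If $\|\operatorname{Im}\mathbf W_i\|_1<1$, all terms of the normalizing sum have argument in $(-1,1)$, so $|x_i(q)|\le1/\cos1$. The vector field is thus holomorphic and polynomially bounded within inverse polynomial distance of every real point. A Taylor step of order $k$ and inverse polynomial length has error $2^{-\Omega(k)}$, and is computed by running the recursion on truncated power series. Errors grow by at most an exponential of a polynomial up to time $t$, so polynomial order and precision suffice. $\square$

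Call an imitation protocol *regular* if $\phi$ is $C^2$ and $\partial_1\phi(v,v)>0$ for all $v$. Examples are the Fermi rule at any selection strength and every $C^2$ fitness with positive derivative.

**Theorem 14.** *For every regular imitation protocol other than the replicator, prediction is NP-hard. This remains true when all of the following hold:*

- *the game is zero-sum and agent 2 has a strictly dominant first move;*
- *both populations start from the uniform distribution and converge to a Nash equilibrium;*
- *the algorithm may answer for any solution of (1) whose payoffs are perturbed by at most $1/t$, where $t$ is the horizon.*

*Approximating the limit equilibrium within $1/3$ is also NP-hard.*

We first locate the nonlinearity that the reduction uses.

**Lemma 15.** *There are rationals $v<e<a-\delta<a+\delta$ in $I$ such that $f=\phi(\cdot,v)$ satisfies*

$$
J:=f(a+\delta)+f(a-\delta)-2f(a)\ne0 .
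$$

*Proof.* Otherwise, by continuity, $\phi(u,v)=c(v)(u-v)$ whenever $u\ge v$. Then $c(v)=\partial_1\phi(v,v)$ and $\partial_{11}\phi(v,v)=0$. Antisymmetry gives $\partial_{12}\phi(v,v)=0$. Hence $c'=0$, and the protocol is the replicator. $\square$

*Proof of Theorem 14.* We reduce from Max-Cut (Garey, Johnson, and Stockmeyer 1976). After doubling every edge, we have a multigraph with $n$ non-isolated vertices and $m$ edges, in which all cuts have even size. Given an odd $k\le m$, we ask whether some cut is larger than $k$. Put $M=2m+1$ and $\eta=M^{-4}$, and let $\sigma$ be the sign of $J$. We may assume that $M$ is large. All hidden constants depend only on $\phi$.

In the game below, agent 2's population acts as a clock that presents the edges one at a time. Meanwhile a small part of agent 1's population evaluates all the cuts.

**The game.** Agent 2 secretly chooses a phase $j\in\{1,\dots,M\}$. Agent 1 chooses Out, Yes or No, and agent 2 pays her as follows.

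- Out pays $v-\eta j$.
- In phase $M$, both Yes and No pay $e$.
- Let $j\in\{2l-1,2l\}$, and let $i,i'$ be the endpoints of edge $l$. After Yes, chance shows agent 1 one endpoint, each with probability $1/2$, and she chooses a sign. She has one information set per vertex. The payoff is $a+(-1)^j\delta s_i$ at $i$, and $a-(-1)^j\sigma\delta s_{i'}$ at $i'$. Thus the plan (Yes, $s$), with $s\in\{\pm1\}^n$, has expected payoff
$$U(s,j)=a+(-1)^j\delta\,(s_i-\sigma s_{i'})/2 .$$
- In the same phases, No pays this expression with $(s_i,s_{i'})=(1,-1)$ if $l\le k$, and with $(1,1)$ otherwise.

The sum of $f(U(s,j))$ over the two phases of an edge is $2f(a)$ or $2f(a)+J$. For either sign of $J$, it is larger by $|J|$ when the edge is cut. Therefore

$$
\sum_{j=1}^M\big[f(U(s,j))-f(U(\mathrm{No},j))\big]=|J|\,(\operatorname{cut}(s)-k).\tag{6}
$$

All payoffs lie in a fixed compact subinterval of $I$. There $\phi$ is Lipschitz, and $\phi(u,u')\ge c(u-u')$ for $u\ge u'$, with $c>0$.

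Write $\pi$ and $y$ for the two populations. Initially Out has weight $2^{M^8}$, every other plan of agent 1 has weight $1$, and $y_j\propto2^{-M^2j(j-1)/2}$. For the analysis, set

$$
\lambda=\partial_1\phi(-v,-v),\qquad L=\frac{M^2\ln2}{\lambda\eta}=\Theta(M^6),\qquad T=ML=\Theta(M^7).
$$

**Step 1: almost everybody plays Out until time $T$.** The share $\zeta=1-\pi(\mathrm{Out})$ satisfies $\zeta(t)\le2^{n+1-M^8}e^{Kt}$. Since $n<M$, this is at most $2^{-M}$ on $[0,T]$.

**Step 2: agent 2 visits the phases in order.** On $[0,T]$, her payoff in phase $j$ is $-v+\eta j+O(\zeta)$. Since $\phi$ is $C^2$,

$$
\frac d{dt}\ln\frac{y_{j+1}}{y_j}=\lambda\eta+O(M\eta^2+\zeta)=\lambda\eta+O(M^{-7}).
$$

Integrating from the initial value $-jM^2\ln2$ gives

$$
\ln\frac{y_{j+1}(t)}{y_j(t)}=\lambda\eta\,(t-jL)+O(1).
$$

For $t\in[(j-1)L,jL]$, the shares therefore decrease geometrically beyond the two neighbors of $j$, and

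$$
1-y_j(t)=O\big(e^{-\lambda\eta(jL-t)}+e^{-\lambda\eta(t-(j-1)L)}\big).
$$

The integral of $1-y_j$ over this interval is $O(1/\eta)=O(M^4)$. For $j=M$ the first exponential is absent, so $y_M(T)\ge1/2$.

**Step 3: the plans accumulate their cut values.** In the $j$-th interval, every plan $p\ne\mathrm{Out}$ satisfies

$$
\frac d{dt}\ln\pi(p)=f(U(p,j))+O(1-y_j)+O(M\eta+\zeta).
$$

Integrating over $[0,T]$ and using (6), we obtain at time $T$

$$
\ln\frac{\pi(s)}{\pi(\mathrm{No})}=L|J|\,(\operatorname{cut}(s)-k)+O(M^5).\tag{7}
$$

**Step 4: the comparison persists and becomes visible.** Phase $M$ dominates every other phase by at least $\eta$. Thus $\frac d{dt}\ln y_M\ge c\eta(1-y_M)$, which gives $y_M\to1$ and

$$
\int_T^\infty(1-y_M)\,dt=O(M^4).
$$

The payoffs of $s$ and No differ by $O(1-y_M)$. Hence the left side of (7) converges, and (7) holds for all $t\ge T$.

Every other plan dominates Out by at least $e-v$, so $\ln(\zeta/(1-\zeta))$ grows at rate at least $c(e-v)$. Thus $\pi(\mathrm{Out})$ tends to zero and is below $2^{-M-1}$ for $t\ge M^9$. Since $|\operatorname{cut}(s)-k|\ge1$, equation (7) gives, for all $t\ge M^9$,

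$$
x_1(\mathrm{Yes},t)\ge1-2^{-M}\ \text{ if some cut exceeds }k,\qquad x_1(\mathrm{Yes},t)\le2^{-M}\ \text{ otherwise.}
$$

The populations converge. In the limit, agent 2 plays her dominant move and agent 1 plays best responses to it, so the limit is a Nash equilibrium. Either this limit or a prediction at $t=M^9$ decides the instance.

**Perturbed payoffs.** Perturbations of size $M^{-9}$ are absorbed by the error terms of Steps 2 and 3. In Step 4 they at most halve the dominance margins, and add $O(1)$ to (7) up to time $M^9$.

**Uniform start.** To multiply the number of plans that begin with a given action by $2^R$, append to every leaf below it a chance move with $R$ outcomes. The agent sees only the outcome and makes a payoff-irrelevant binary choice. Under imitation, the total shares of such copies obey the original equations. After scaling, our initial weights are powers of two with polynomially bounded exponents. They are therefore produced by uniform distributions in a game of polynomial size. $\square$

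Before the last modification, the game has $O(m)$ nodes. Under the exponential time hypothesis, Max-Cut cannot be solved in time $2^{o(m)}$, by the sparsification lemma (Impagliazzo, Paturi, and Zane 2001) and the standard linear reductions. Prediction in games with $\nu$ nodes then cannot be done in time $2^{o(\nu)}$ times a polynomial in the input length.

When the opponent's behavior is part of the input, no regularity is needed.

**Proposition 16.** *Suppose that an imitation protocol is not a multiple of $u-v$ on rational payoffs. Then predicting one population along a given schedule is NP-hard.*

*Proof.* There are rationals $v,a,\delta$ with $J\ne0$. Otherwise $\phi(\cdot,v)$ would be affine on the rationals for every rational $v$, with a common slope by antisymmetry. Choose any rational $e\in(v,1)$, and use the game above with $\eta=0$. Schedule each phase for $L=M^6$ units of time, and then keep phase $M$ until time $M^9$.

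Step 1 is unchanged, and Step 3 holds with error $O(\zeta)$ only. Afterwards the ratios in (7) are constant. The log-odds of $\zeta$ start above $-O(M^8)$ and grow at rate $\phi(e,v)>0$, so the same conclusion follows. $\square$

Pure innovation behaves differently, because individuals do not interact within a population.

**Proposition 17.** *Let $\phi\equiv0$, and let $\rho$ be computable in polynomial time. With high probability, and in time polynomial in the input length and $1/\varepsilon$, one can predict within $\varepsilon$ a solution of (1) whose payoffs are perturbed by at most $\varepsilon$.*

*Proof.* Along a schedule, (1) is the forward equation of a single individual. At a constant rate $\bar\rho\ge\sup\rho$, she draws a uniform plan and adopts it with probability $\rho/\bar\rho$. A uniform plan is sampled by counting plans recursively on the tree. Averaging independent runs estimates $\mathbf x$, by Hoeffding's inequality.

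With two populations, divide time into cells of inverse polynomial length. In each cell, give each population the payoff vector computed from the latest estimate of the other. At the end of the cell, obtain new estimates from fresh runs along the schedules built so far. Each coordinate of $\mathbf x$ moves at speed at most $\bar\rho$. Polynomially many cells and runs therefore keep both the estimation error and the payoff perturbation below $\varepsilon$. $\square$

Thus the Smith dynamics can be simulated efficiently in the same approximate sense in which Fermi imitation is NP-hard.

## Conclusions and future works

We determined the smallest realization equivalent representation of every monotone pairwise protocol in every game tree. Within this class, the sequence form suffices for all games only for the replicator and for target dynamics. Polynomial imitation requires intermediate representations, and every other protocol requires the entire reduced normal form. Among regular imitation dynamics, only the replicator can be predicted in polynomial time, unless P = NP. The extension asked for by Gatti, Panozzo, and Restelli therefore exists, in the form of equation (2), for best response, logit and BNN, and does not exist for nonlinear imitation.

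Three problems remain open: the size of approximate representations in the presence of innovation, the complexity of prediction when imitation and innovation are combined, and the classification of protocols that compare more than two plans at a time.

## Appendix

### Proof of Proposition 4

Let $A(p)$ be the set of final deviations of $p$, and let $m_p=\prod_{q\in A(p)}\chi_q$. The sequence-form constraints express every $\chi_q$ as a linear combination of $\mathbf 1$ and indicators of deviations. Hence $\mathcal F_d$ is spanned by products of at most $d$ such indicators.

In a nonzero product, delete repeated factors and every factor whose sequence is a proper prefix of another. This does not change the product. What remains is $m_p$, where $p$ follows the remaining sequences and takes default actions elsewhere. Thus the functions $m_p$ with $|A(p)|\le d$ span $\mathcal F_d$. For $d=\infty$, these $N$ functions span $\mathbb R^P$, so they are linearly independent. $\square$

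### Differences at a single point

**Lemma 18.** *Let $f$ be bounded on $I$, let $v\in I$, and let $r\ge1$. Suppose that $\Delta_{c_1}\cdots\Delta_{c_r}f(v)=0$ whenever $v$ plus every subset sum of the $c_j$ lies in $I$. Then $f$ is a polynomial of degree less than $r$.*

*Proof.* Fix a compact subinterval of $I$. For $u$ in a neighborhood of it and all sufficiently small $c$, take $c_1=\dots=c_{r-1}=c$ and $c_r=u-v$. This gives $\Delta_c^{r-1}f(u)=\Delta_c^{r-1}f(v)$. Hence $\Delta_c^rf=0$ on the subinterval for all small $c$.

A bounded function on an interval whose $r$-th differences all vanish is a polynomial of degree less than $r$ (Whitney 1959). Applying this on short overlapping intervals proves the lemma. $\square$

## References

Cressman, R. 2000. Subgame monotonicity in extensive form evolutionary games. *Games and Economic Behavior* 32.

Cressman, R. 2003. *Evolutionary Dynamics and Extensive Form Games*. MIT Press.

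Farina, G.; Lee, C.-W.; Luo, H.; and Kroer, C. 2022. Kernelized multiplicative weights for 0/1-polyhedral games. In *ICML*.

Garey, M. R.; Johnson, D. S.; and Stockmeyer, L. 1976. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1.

Gatti, N.; Panozzo, F.; and Restelli, M. 2013. Efficient evolutionary dynamics with extensive-form games. In *AAAI*.

Gatti, N., and Restelli, M. 2016. Sequence-form and evolutionary dynamics: Realization equivalence to agent form and logit dynamics. In *AAAI*.

Hazewinkel, M.; Marcus, S. I.; and Sussmann, H. J. 1983. Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems & Control Letters* 3.

Heinrich, J.; Lanctot, M.; and Silver, D. 2015. Fictitious self-play in extensive-form games. In *ICML*.

Hermann, R., and Krener, A. J. 1977. Nonlinear controllability and observability. *IEEE Transactions on Automatic Control* 22.

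Hirota, D. 2026. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.

Krener, A. J. 1974. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM Journal on Control* 12.

Lanctot, M. 2014. Further developments of extensive-form replicator dynamics using the sequence-form representation. In *AAMAS*.

Sandholm, W. H. 2010. *Population Games and Evolutionary Dynamics*. MIT Press.

Takimoto, E., and Warmuth, M. K. 2003. Path kernels and multiplicative updates. *Journal of Machine Learning Research* 4.

von Stengel, B. 1996. Efficient computation of behavior strategies. *Games and Economic Behavior* 14.

Whitney, H. 1959. On bounded functions with bounded $n$th differences. *Proceedings of the American Mathematical Society* 10.

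Zhang, B. H.; Anagnostides, I.; Farina, G.; and Sandholm, T. 2024. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. In *NeurIPS*.

Zhang, T., and Stella, L. 2026. Teaching an old dynamics new tricks: Regularization-free last-iterate convergence in zero-sum games via BNN dynamics. arXiv:2602.08938.
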